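# Unequal Variances in Stochastic Minimax Optimization: Near-Tight Complexity in Fixed Dual Dimension $m\ge2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods for nonconvex-strongly-concave minimax problems aim at an $O(\epsilon^{-3})$ complexity. VRAda is one such method, motivated by problems whose dual gradient is noisier than the primal gradient. We determine how much this imbalance allows the rate to improve. The dual variable lies in $[-1,1]^m$ for a fixed $m\ge2$, with interior maximizers, and the primal dimension is arbitrary. The gradients are mean-squared smooth, with standard deviations $\sigma_x\le\sigma_y\le1$. The other problem constants are fixed, and the condition number exceeds a threshold depending on $m$. Up to logarithmic factors, the number of oracle calls needed to find an $\epsilon$-stationary point is
$$\epsilon^{-2}+\epsilon^{-3}\min\big\{\sigma_y,\ \max\{\sigma_x^{1/(m+1)},\ \epsilon^{1/(m-1)}\}\big\}.$$
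For constant dual noise, the optimal exponent is therefore $3-\frac1{m-1}$ with exact primal gradients, and $3-\frac1{m+1}$ with primal noise of size $\epsilon$. The lower bound covers all randomized algorithms, with arbitrary reuse of samples, even when every sample is smooth, strongly concave and has a bounded gradient. A multilevel descent-ascent method attains it. For $m=1$, our bounds match up to logarithms when $\sigma_x\le\epsilon^2$.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathcal Y}f(x,y)=\mathbb E_\xi[F(x,y;\xi)],\qquad \mathcal Y=[-1,1]^m,\tag{1}$$
where $f$ is nonconvex in $x$ and strongly concave in $y$ (NC-SC). The dual dimension $m$ is often far smaller than $d_1$. In the deep AUC loss of Yuan et al. (2021), for example, it equals one. We write $\sigma_x$ and $\sigma_y$ for the standard deviations of $\nabla_xF$ and $\nabla_yF$.

The VRAda paper argues that these two noise levels should be distinguished, and its test problems put more noise on $y$ than on $x$. Its theorems, however, use a single variance bound and state a rate of $O(\epsilon^{-3})$, which it calls optimal. One might expect noise in the strongly concave block to be cheap. Yet the lower bound of S. Zhang et al. (2026) obtains $\epsilon^{-3}$ from dual noise alone, using a dual dimension that grows polynomially in $1/\epsilon$. This leaves open what unequal variances cost when the dual dimension is fixed.

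We show that for $m\geq2$ the answer is governed by the effective noise level
$$\bar\sigma=\min\big\{\sigma_y,\ \max\{\sigma_x^{1/(m+1)},\ \epsilon^{1/(m-1)}\}\big\}.\tag{2}$$
For $m=1$, we read the term $\epsilon^{1/(m-1)}$ as zero. Our results assume mean-squared smoothness, interior maximizers and $\sigma_x\le\sigma_y\le1$. They treat $m$, the smoothness, the strong concavity and the initial gap as constants.

- **Lower bound.** For $m\ge3$ and a condition number above a threshold depending on $m$, every randomized algorithm needs $\Omega(\epsilon^{-2}+\bar\sigma\epsilon^{-3})$ calls in high primal dimension. For $m=2$, the same holds up to a factor $\log^3(1/\epsilon)$.
- **Upper bound.** For every $m\ge1$, a multilevel method that knows the problem constants needs $\tilde O(\epsilon^{-2}+\bar\sigma\epsilon^{-3})$ calls. Like VRAda, it evaluates each sample at no more than two points.

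Table 1 lists the resulting exponents. To our knowledge, these are the first matching bounds that depend on both variances and on the dual dimension.

**Table 1.** Optimal exponent of $1/\epsilon$ when $\sigma_y=1$. Entries marked $\le$ are upper bounds only.

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ | any $m\ge2$ |
|---|---|---|---|---|---|
| $\sigma_x=0$ | $2$ | $2$ | $5/2$ | $8/3$ | $3-\frac1{m-1}$ |
| $\sigma_x=\epsilon$ | $\le5/2$ | $8/3$ | $11/4$ | $14/5$ | $3-\frac1{m+1}$ |
| constant $\sigma_x>0$ | $\le3$ | $3$ | $3$ | $3$ | $3$ |

## 2 Related Work

**Stochastic Minimax Optimization.** SREDA (Luo et al., 2020) reaches $O(\epsilon^{-3})$ for NC-SC problems. VR-SPDE (H. Zhang et al., 2026) has complexity $O(\kappa^{3/2}\epsilon^{-3})$, where $\kappa$ is the condition number. The closest lower bound is the $\Omega(\kappa^{3/2}\epsilon^{-3})$ of S. Zhang et al. (2026) for zero-respecting algorithms; see also Song & Xu (2026). The former paper lists general randomized algorithms and low dimension as open directions. We treat randomized algorithms and a low-dimensional dual block, but do not track $\kappa$. Our instance couples the two blocks quadratically, as theirs does.

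**Lower Bounds for Stationary Points.** Carmon et al. (2020) and Arjevani et al. (2023) prove the $\epsilon^{-2}$ and $\epsilon^{-3}$ bounds for minimization. We borrow their hidden directions and soft projection. Hiding a signal in biased coins follows Agarwal et al. (2012), and nested bumps appear in lower bounds for Lipschitz bandits (Kleinberg et al., 2008). Vavasis (1993) and Bubeck & Mikulincer (2020) study stationary points when the whole problem has low dimension. Fomin & Gasnikov (2026) exploit a small dual block in convex-concave problems with exact oracles.

**Multilevel Variance Reduction.** Same-sample gradient differences underlie SPIDER (Fang et al., 2018) and STORM (Cutkosky & Orabona, 2019). Zhou et al. (2020) nest them over several time scales. Heinrich & Sindambiwe (1999) use nested grids to compute integrals that depend on a parameter. Our estimator joins these two hierarchies through an interpolation inequality of Landau–Kolmogorov type.

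## 3 The Proposed Instance and Algorithm

### 3.1 Design Challenges

Descent follows a path of length about $1/\epsilon$. Noise that oscillates on a spatial scale $r$ has gradient at most about $r$, so averaging it down to $\epsilon$ costs $r^2/\epsilon^2$ calls per cell of width $r$. The path crosses $1/(\epsilon r)$ cells, for a total of $r\epsilon^{-3}$.

The dual domain has only about $r^{-m}$ cells, however, and an estimate can be stored for a return visit. Because both gradient blocks come from one function $F$, the estimate remains useful until $x$ has moved by about $r^2/\sigma_x$. Every visit can thus require new work only if $r^{m-1}\lesssim\epsilon$ or $r^{m+1}\lesssim\sigma_x$. This suggests (2).

A lower bound must overcome two difficulties. The primal gradient may be exact, so an algorithm can guess the dual gradient and test the guess cheaply. The same dual cells must also serve many times without revealing more about later visits. We hide a target point in each cell, which has to be located before a new primal direction is revealed. A slow primal clock replaces the targets between visits.

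### 3.2 Instance Description

We work in rescaled units, with $y\in[-D,D]^m$ and $x=(p,\tau,u)\in\mathbb R^d\times\mathbb R\times\mathbb R^m$. The parameters are a width $W=2^J$ with $W_0\le W\le D/10$ and a number of stages $1\le N\le D^2$. The constants $A,B,K,W_0$ depend only on $m$. They are fixed in Appendix B, together with two parameters $\lambda$ and $R$.

**Building blocks.** Fix the following smooth functions.

- $H$ is nondecreasing, equals $0$ on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Put $\bar H(s)=\int_{-\infty}^sH$.
- $\phi(v)=\varphi(\|v\|)$, where $\varphi$ is nonincreasing, equals $1$ on $[0,1]$, vanishes on $[7,\infty)$ and has $\varphi'\le-1/10$ on $[2,6]$.
- $\chi:\mathbb R\to[0,1]$ equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac13,\frac13]$.
- $\rho_R(v)=\big(\|v\|-R\bar H(\|v\|/R-1)\big)v/\|v\|$. This map is the identity for $\|v\|\le R$. In every dimension its norm is at most $2R$, its Jacobian has norm at most $1$, and its second derivative is $O(1/R)$.

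**Cells.** Take the points of $20W\mathbb Z^m$ whose coordinates are at most $D/(8\sqrt m)$ in absolute value. Their number is $M=\Omega((D/W)^m)$. List them in snake order, then take the odd-numbered points forwards and the even-numbered points backwards. This gives a cycle $o_1,\dots,o_M$ with steps of length at most $40W$, which we extend periodically.

Put $\chi_i(\tau)=\chi((\tau/W-i)/M)$ and
$$\Omega_i=\{(\tau,y):|\tau/W-i|\le M/3,\ \|y-o_i\|\le8W\}.$$
When $N\le M$, we may instead use the *single-sweep* version, which sets $\chi_i\equiv1$ and drops the condition on $\tau$. In both versions, the closed sets $\Omega_1,\dots,\Omega_N$ are disjoint.

**Hidden targets.** Draw $\theta_i$ uniformly from the ball of radius $W/2$ around $o_i$, independently over $i$. For $0\le j\le J$, let $\mathcal G_{ij}$ consist of the points of $(2^j/\sqrt m)\mathbb Z^m$ within distance $W$ of $o_i$. Let $\theta_{ij}\in\mathcal G_{ij}$ be a point nearest to $\theta_i$, so that $\|\theta_{ij}-\theta_i\|\le2^{j-1}$. Set
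$$\beta_j=\frac1{2+\omega_j2^j},\qquad \omega_j=\begin{cases}1/(J+1),&m\le2,\\(2^j/W)^{1/4},&m\ge3.\end{cases}$$
A sample $\xi$ consists of independent signs $\xi_{ijg}$, one for each $g\in\mathcal G_{ij}$. The sign $\xi_{ijg}$ has mean $\beta_j$ if $g=\theta_{ij}$ and mean zero otherwise. Define
$$h_i(y;\xi)=-\sum_{j=0}^J\sum_{g\in\mathcal G_{ij}}\frac{2^j}{\beta_j}\,\xi_{ijg}\,\phi\Big(\frac{y-g}{2^j}\Big),\qquad \bar h_i(y)=\mathbb E\,h_i(y;\xi)=-\sum_{j=0}^J2^j\phi\Big(\frac{y-\theta_{ij}}{2^j}\Big).\tag{3}$$
The mean $\bar h_i$ resembles a cone with its tip at $\theta_i$.

**Gates.** Draw a uniformly random orthonormal system $e_1,\dots,e_N\in\mathbb R^d$, independently of the targets. Put $z_i=\langle e_i,\rho_R(p)\rangle$ and $\Gamma(z)=H(z-1)$, with the conventions $\Gamma(z_0)=1$ and $\Gamma(z_{N+1})=0$. Define
$$\gamma_i=\chi_i(\tau)\,\phi\Big(\frac{y-\theta_i}{A}\Big),\qquad s_i=z_i+4\gamma_i\Gamma(z_{i-1})+4\Gamma(z_{i+1}).$$
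The ramp $\psi(s)=\bar H(s-1)-\bar H(s-1-W)$ takes values in $[0,W]$. It vanishes for $s\le1$ and has slope $1$ on $[2,W+1]$.

**Clock.** The function $H_i(\tau)=H(2(\tau/W-i)+\frac12)$ rises from $0$ to $1$ on $|\tau/W-i|\le\frac14$. Put
$$S_i(\tau)=\frac1W\int_{-\infty}^\tau(H_i-H_{i+1})\in[0,1],\qquad o(\tau)=o_1+\sum_{i=1}^{N-1}(o_{i+1}-o_i)H_{i+1/2}(\tau).$$
For $1\le k\le N$, we have $o(\tau)=o_k$ whenever $|\tau/W-k|\le\frac14$.

**Objective.** With $P=\rho_{D/4}$ and sums over $1\le i\le N$, define
$$\begin{aligned}
Z&=\sum_i\bar H(-z_i-1)-\sum_i\big(1+2AS_i(\tau)\big)\psi(s_i),\\
\Psi&=\lambda\sqrt{R^2+\|p\|^2}+Z+A\int_0^\tau(2H_1-1)+B\bar H\big(\|u-o(\tau)\|-W\big)+\sum_i\chi_i(\tau)h_i(y;\xi),\\
\tilde F&=\Psi-K\|y-P(u)\|^2.
\end{aligned}\tag{4}$$
Write $\bar\Psi=\mathbb E_\xi\Psi$ and $\tilde f=\mathbb E_\xi\tilde F$.

At stage $k$, the clock is held near $kW$, which steers $u$ and $y$ into cell $k$. The cone pulls $y$ to $\theta_k$, where the gate exposes $e_k$. Moving along $e_k$ then releases the clock.

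### 3.3 Algorithm Description

The algorithm runs descent-ascent and subdivides its trajectory into path points $(x^{(n)},y^{(n)})$, $n=0,1,\dots$, with consecutive distances at most $\epsilon$. Let $r_j=2^j\epsilon$. Let $j_*$ be the least $j\ge0$ with $r_j\ge\bar\sigma$, and let $I$ be the least $j\ge j_*$ with $r_j\ge\sigma_y$.

Path point $n$ has *labels* $(j,n_j,b_j)$ for $0\le j\le I$, starting from $n_0=n$ and $b_0=y^{(n)}$.

- For $1\le j\le j_*$, round $n_{j-1}$ down to a multiple $n_j$ of $2^j$, and put $b_j=y^{(n_j)}$.
- For $j>j_*$, round $n_{j-1}$ down to a multiple $n_j$ of $\ell_j=\lceil r_j^2/(\sigma_x\epsilon)\rceil$, with $n_j=0$ if $\sigma_x=0$. Round $b_{j-1}$ to a nearest point $b_j$ of a fixed $r_j$-net of $\mathcal Y$ with $O(r_j^{-m})$ points.

Ties are broken by a fixed rule, so each label determines the next. For the anchors $a_j=(x^{(n_j)},b_j)$, we have
$$\begin{aligned}
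\nabla_xf(a_0)&=\sum_{j<j_*}[\nabla_xf(a_j)-\nabla_xf(a_{j+1})]+\nabla_xf(a_{j_*}),\\
\nabla_yf(a_0)&=\sum_{j<I}[\nabla_yf(a_j)-\nabla_yf(a_{j+1})]+\nabla_yf(a_I).
\end{aligned}\tag{5}$$
Each term is estimated once and stored under its label. Below, $L$ is the smoothness constant, $\kappa$ is the condition number, and $\bar n=\Theta(\epsilon^{-2})$ is fixed in Appendix C.

**Algorithm 1 (Multilevel descent-ascent).** Start at $(x_1,y_1)=(0,0)$. For $t=1,\dots,T=\lceil\epsilon^{-2}\rceil$:

1. Form (5) at $(x_t,y_t)$. Estimate each term that is not yet stored, using fresh samples and Lemma 1. Use accuracy $\epsilon/(I+1)$ and failure probability $\epsilon^2/(2\bar n(I+1))$. Both gradients in a difference use the same sample.
2. Add the stored estimates to obtain $v_t\approx\nabla_xf(x_t,y_t)$ and $w_t\approx\nabla_yf(x_t,y_t)$.
3. Set $x_{t+1}=x_t-v_t/(4\kappa^2L)$ and $y_{t+1}=\Pi_{\mathcal Y}(y_t+w_t/L)$.
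4. Append this step to the path, in as few pieces of length at most $\epsilon$ as possible. If the path would exceed $\bar n$ points, stay at $(x_t,y_t)$ for all remaining iterations instead.

Return a uniformly random iterate among the first $T$.

## 4 Theoretical Analysis

A random pair $(x,y)$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla_xf(x,y)\|\le\epsilon$ and $\mathbb E\|\nabla_yf(x,y)\|\le\epsilon$, as in the VRAda paper.

The samples $\xi_1,\xi_2,\dots$ are i.i.d. and are accessed only through an oracle. A call specifies a point of $\mathbb R^{d_1}\times\mathcal Y$ and any index $l$. It returns the value and the full gradient of $F(\cdot\,;\xi_l)$ at that point. Algorithms may be adaptive and randomized, and we count the maximum number of calls.

**Assumption 1 (Mean-Squared Smoothness).** Each sample function is continuously differentiable, $\mathbb E\nabla F=\nabla f$, and $\mathbb E\|\nabla F(a;\xi)-\nabla F(a';\xi)\|^2\le L^2\|a-a'\|^2$ for all points $a,a'$.

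**Assumption 2 (Unequal Variances).** At every point, $\mathbb E\|\nabla_xF-\nabla_xf\|^2\le\sigma_x^2$ and $\mathbb E\|\nabla_yF-\nabla_yf\|^2\le\sigma_y^2$, where $0\le\sigma_x\le\sigma_y\le1$.

**Assumption 3 (Concavity and Gap).** Each $f(x,\cdot)$ is $\mu$-strongly concave, with maximizer $y^*(x)$ in the interior of $\mathcal Y$. The function $\Phi(x)=f(x,y^*(x))$ satisfies $\Phi(0)-\inf\Phi\le\Delta$.

We write $\kappa=L/\mu$. Positive constants $c$ and $C$ may depend on $m,L,\mu,\Delta$, but never on $\epsilon,\sigma_x,\sigma_y$ or $d_1$.

**Remark 1.** The VRAda paper assumes bounded gradients and strong concavity, which together force a bounded dual domain. It states smoothness for $f$, but its analysis bounds same-sample differences, as in Assumption 1. It also bounds $\Phi$ from above. We use the usual gap condition instead, and $\Phi$ is not bounded above on our hard instances.

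### 4.1 Analysis of the Lower Bound

**Theorem 1.** *For every $m\geq1$ there is $\kappa_0$ with the following property. Fix $\mu,\Delta>0$ and $L\ge\kappa_0\mu$. For all sufficiently small $\epsilon$ and all $0\le\sigma_x\le\sigma_y\le1$, there is $d_1\le\mathrm{poly}(1/\epsilon)$ such that every algorithm finding an $\epsilon$-stationary point under Assumptions 1–3 needs at least*
$$\begin{cases}c\,\epsilon^{-2},&m=1,\\ c\,\big(\epsilon^{-2}+\bar\sigma\epsilon^{-3}/\log^3(1/\epsilon)\big),&m=2,\\ c\,\big(\epsilon^{-2}+\bar\sigma\epsilon^{-3}\big),&m\ge3\end{cases}$$
*oracle calls. This remains true if every sample is $L$-smooth, is $\mu$-strongly concave in $y$ and has gradient norm at most $C$, and the two noise bounds hold almost surely.*

The proof shows that stationarity requires passing all $N$ gates in order, and that a typical gate costs about $W^2$ calls. The dimension enters through a count. At scale $2^j$, a blind query meets the biased bump with probability about $(2^j/W)^m$ and then gains information about $4^{-j}$. Searching at fine scales therefore gives no polynomial advantage when $m\ge2$.

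**Remark 2.** Strong concavity implies the Polyak–Łojasiewicz condition, so Theorem 1 also applies to the NC-PL setting. The proof also covers the criterion $\mathbb E\|\nabla\Phi(x)\|\le\epsilon$, because Lemma 5 holds at $y=y^*(x)$.

### 4.2 Analysis of the Upper Bound

**Theorem 2.** *Let $m\ge1$ and $\epsilon\le1/2$. Under Assumptions 1–3, Algorithm 1 makes at most $C(\epsilon^{-2}+\bar\sigma\epsilon^{-3})\log^4(1/\epsilon)$ oracle calls and satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t,y_t)\|\le C\epsilon.$$

Running the algorithm with $\epsilon/C$ in place of $\epsilon$ gives an $\epsilon$-stationary point and changes $\bar\sigma$ by at most a constant factor. Hence Theorems 1 and 2 match up to logarithms for every $m\ge2$.

**Remark 3.** For $\sigma_y=1$ and $m\geq2$, primal noise starts to matter at $\sigma_x\approx\epsilon^{(m+1)/(m-1)}$, far below the target accuracy. When $m=2$, raising $\sigma_x$ from $\epsilon^3$ to $\epsilon$ raises the exponent from $2$ to $8/3$. Such noise is harmless in the primal gradient itself. Its effect is to let the dual noise vary with $x$.

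**Remark 4.** For $m=1$, the upper bound is $\tilde O(\epsilon^{-2}+\min\{\sigma_y,\sqrt{\sigma_x}\}\epsilon^{-3})$. It matches Theorem 1 when $\sigma_x\le\epsilon^2$. We do not determine the complexity for a scalar dual variable with larger primal noise.

## 5 Conclusion

In a fixed dual dimension $m\ge2$, the two variances enter the complexity through the single quantity $\bar\sigma$, up to logarithms. The exponent $3$ targeted by VRAda cannot be improved when $\sigma_x$ is a positive constant. With exact primal gradients and constant dual noise, it improves by exactly $1/(m-1)$. The remaining scalar case and the dependence on $\kappa$ are open. Algorithm 1 also uses the problem constants, and we have not made it parameter-agnostic.

## References

- Agarwal, Bartlett, Ravikumar, Wainwright (2012). Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory.*
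- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Bubeck, Mikulincer (2020). How to trap a gradient flow. *COLT.*
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Cutkosky, Orabona (2019). Momentum-based variance reduction in non-convex SGD. *NeurIPS.*
- Fang, Li, Lin, Zhang (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS.*
- Fomin, Gasnikov (2026). Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441.
- Heinrich, Sindambiwe (1999). Monte Carlo complexity of parametric integration. *J. Complexity.*
- Kleinberg, Slivkins, Upfal (2008). Multi-armed bandits in metric spaces. *STOC.*
- Lin, Jin, Jordan (2020). On gradient descent ascent for nonconvex-concave minimax problems. *ICML.*
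- Luo, Ye, Huang, Zhang (2020). Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems. *NeurIPS.*
- Minsker (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli.*
- Song, Xu (2026). Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex–concave minimax optimization. arXiv:2610.01662.
- Vavasis (1993). Black-box complexity of local minimization. *SIAM J. Optim.*
- *VRAda: A Variance Reduced Adaptive Algorithm for Stochastic Parameter-Agnostic Minimax Optimizations.* Manuscript.
- Yuan, Yan, Sonka, Yang (2021). Large-scale robust deep AUC maximization. *ICCV.*
- H. Zhang, M. Zhang, Xu, Dai (2026). Single-loop stochastic projected damped extragradient methods for nonconvex–(strongly) concave minimax optimization. arXiv:2609.21747.
- S. Zhang, Wu, Yang (2026). Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.
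- Zhou, Xu, Gu (2020). Stochastic nested variance reduction for nonconvex optimization. *JMLR.*

## A Useful Lemmas

**Lemma 1** (Minsker, 2015). *Let $X$ be a random vector in a Euclidean space with $\mathbb E\|X-\mathbb EX\|^2\le s^2$, and let $\alpha>0$ and $0<\zeta\le1/2$. From $O((1+s^2/\alpha^2)\log(1/\zeta))$ independent copies of $X$, a geometric median of group means estimates $\mathbb EX$ within $\alpha$ with probability at least $1-\zeta$. The implied constant is numerical.*

**Lemma 2** (Lin et al., 2020, Lemma 4.3). *If $f$ is $L$-smooth and $\mu$-strongly concave in $y\in\mathcal Y$, then $y^*$ is $\kappa$-Lipschitz, and $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$ is $2\kappa L$-Lipschitz.*

## B Analysis of Theorem 1

### B.1 Intermediate Lemmas of Theorem 1

In this subsection, constants depend only on $m$.

**Lemma 3.** *For every $\xi$, we have $|h_i|\le CW^2$, $\|\nabla h_i\|\le CW$ and $\|\nabla^2h_i\|\le C$. The mean satisfies $-2W\le\bar h_i\le0$ and $\|\nabla\bar h_i\|\le5\|\varphi'\|_\infty$. Moreover, $\langle\nabla\bar h_i(y),y-\theta_i\rangle\ge\|y-\theta_i\|/20$ whenever $3\le\|y-\theta_i\|\le5W$.*

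*Proof.* At each level $j$, at most $C$ bumps overlap at any point, and their amplitude is $2^j/\beta_j=2^{j+1}+\omega_j4^j$. The $k$-th derivative of $h_i$ is therefore at most $C\sum_j(2^{j+1}+\omega_j4^j)2^{-jk}$ for $k=0,1,2$. Since $\sum_j\omega_j\le C$, the first three bounds follow. The range of $\bar h_i$ is clear from (3).

Put $\varrho=\|y-\theta_i\|$. The $j$-th term of $\bar h_i$ has nonzero gradient only if $2^j\le\|y-\theta_{ij}\|\le7\cdot2^j$. This forces $2^{j-1}\le\varrho\le8\cdot2^j$, which holds for at most five values of $j$.

That gradient equals $|\varphi'|\nu$, where $\nu$ is the unit vector along $y-\theta_{ij}$. When it is nonzero,
$$\langle\nu,y-\theta_i\rangle\ge\|y-\theta_{ij}\|-2^{j-1}\ge\max\{0,\varrho-2^j\}.$$
So every term contributes nonnegatively. Choose $j$ with $2.5\cdot2^j\le\varrho\le5\cdot2^j$. Then $\|y-\theta_{ij}\|/2^j\in[2,6]$, and this term contributes at least $0.06\varrho$. ∎

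**Choice of constants.** Suppose $W\ge A\ge3$. The functions $\chi_ih_i$ and $\gamma_i$ are supported in $\Omega_i$, so near any point they vanish for all but one index. The gate contributes at most $4(1+2A)\|\varphi'\|_\infty/A$ to $\nabla_y\bar\Psi$. Hence
$$\|\nabla_y\bar\Psi\|\le C_0:=17\|\varphi'\|_\infty.\tag{6}$$
Set $B=C_0+1$.

We have $\|o'\|\le C$ and $|\chi_i'|\le C/W$. Thus the $\tau$-derivatives through $o$, through $\chi_i\bar h_i$ and through the gate are at most $CB$, $C$ and $CA/W$, respectively. It follows that
$$\Big|\partial_\tau\tilde f-A\Big(2H_1-1-2\sum_i(H_i-H_{i+1})\frac{\psi(s_i)}W\Big)\Big|\le C_1,\tag{7}$$
where $C_1$ does not depend on $A$. Set $A=2C_1+3$, and let $W_0\ge\max\{A,16\}$ be a power of two.

Every $s_j$ is nondecreasing in every $z_i$. Therefore $-C_2\le\partial Z/\partial z_i\le0$ for a constant $C_2$. Set
$$\lambda=2(C_2\sqrt N+1),\qquad R=2\lambda(W+1).$$
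Finally, let $K\ge C_0+1$ be a bound on $\|\nabla^2\Psi\|$. The next proof shows that $K$ can be chosen to depend only on $m$.

**Lemma 4.** *On $\mathbb R^{d+1+m}\times[-D,D]^m$, the following hold.*

1. *Every sample $\tilde F$ is $CK$-smooth, is $K$-strongly concave in $y$, and has $\|\nabla\tilde F\|\le CD$.*
2. *The dual maximizer of $\tilde f$ is interior, and the primal gap at $x=0$ is at most $C(NW+D)$.*
3. *For every sample, $\|\nabla_y(\tilde F-\tilde f)\|\le CW$ and $\|\nabla_x(\tilde F-\tilde f)\|\le CW/M$. The latter is zero in the single-sweep version.*

*Proof.* (1) Each summand of $Z$ has a bounded Hessian in $(z,\tau,y)$, because $\psi\le W$, $|S_i'|\le1/W$ and $|S_i''|\le C/W^2$. Near any point, at most three summands depend on $(\tau,y)$. Each of the others involves at most three consecutive coordinates of $z$, so together they have a banded Hessian with bounded entries. Thus $\|\nabla^2Z\|\le C$.

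Substituting $z_i=\langle e_i,\rho_R(p)\rangle$ adds at most $C\|\nabla_zZ\|/R\le C$. The first term of $\Psi$ has Hessian at most $\lambda/R\le1$. The remaining terms have bounded Hessians by Lemma 3 and the bounds $\|o'\|,\|o''\|\le C$. Hence $\|\nabla^2\Psi\|\le C$, which fixes $K$ and gives the strong concavity of $\tilde F$.

The function $\|y-P(u)\|^2$ has Hessian at most $C$, since $\|y-P(u)\|\le CD$ and the second derivative of $P$ is $O(1/D)$. Finally, $\|\nabla\tilde F\|\le C(\sqrt N+W+D)\le CD$.

(2) By (6), the maximizer over $\mathbb R^m$ is within distance $1$ of $P(u)$, and $\|P(u)\|\le D/2$. So the maximizer is interior. For every $x$,
$$\max_y\tilde f(x,y)\ge\bar\Psi(x,P(u))\ge\lambda R-CNW.$$
At $x=0$, the maximum is at most $\lambda R+BD$.

(3) Only the last term of $\Psi$ is random. Apply Lemma 3 and the bound $|\chi_i'|\le C/(MW)$. ∎

**Lemma 5.** *At every point with $z_N\le1$, we have $\|\nabla\tilde f\|>1/50$.*

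*Proof.* Suppose instead that $\|\nabla\tilde f\|\le1/50$.

**Step 1: the hidden coordinates.** If $\|p\|\ge R$, then $\|\nabla_p\tilde f\|\ge\lambda/\sqrt2-C_2\sqrt N>1$. Hence $\|p\|<R$, and
$$\langle e_i,\nabla_p\tilde f\rangle=\frac{\partial Z}{\partial z_i}+\frac{\lambda z_i}{\sqrt{R^2+\|p\|^2}}.$$
Suppose that $z_i\le-2$ or $s_i\in[2,W+1]$. Then the first term is at most $-1$. Since $z_i\le W+1$, the second is at most $1/2$. This contradicts the gradient bound.

Therefore every $z_i>-2$, and every index is either *off* ($s_i<2$) or *on* ($s_i>W+1$). If $i$ is on, then $z_i\ge s_i-8\ge2$, so $\Gamma(z_i)=1$. For $i>1$ this gives $s_{i-1}\ge z_{i-1}+4>2$, so $i-1$ is also on. Index $N$ is off because $z_N\le1$. Thus, for some $k\le N$, the indices that are on are exactly those below $k$.

**Step 2: the clock.** We have $\psi(s_i)/W\ge1-1/W$ for $i<k$ and $\psi(s_i)/W\le1/W$ for $i\ge k$. The expression multiplying $A$ in (7) is therefore within $2/W$ of $2H_k(\tau)-1$.

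If $|\tau/W-k|\ge\frac14$, then $|\partial_\tau\tilde f|\ge A(1-2/W)-C_1>1$. Hence $|\tau/W-k|<\frac14$, so $o(\tau)=o_k$ and $\chi_k(\tau)=1$.

**Step 3: the dual variable.** Let $q=\nabla_u\bar\Psi$, and let $P'$ be the Jacobian of $P$. Then
$$\nabla_y\tilde f=\nabla_y\bar\Psi-2K(y-P(u)),\qquad \nabla_u\tilde f+P'^{\top}\nabla_y\tilde f=q+P'^{\top}\nabla_y\bar\Psi.$$
By (6), the first identity gives $\|y-P(u)\|\le1$. The second gives $\|q\|\le C_0+1/25<B$, which forces $\|u-o_k\|<W+1$. Hence $\|u\|<D/4$, so $P$ is the identity near $u$. We conclude that
$$(\tau,y)\in\Omega_k,\qquad\|y-\theta_k\|\le2W,\qquad\|q+\nabla_y\bar\Psi\|\le1/25.$$

Take the inner product of $q+\nabla_y\bar\Psi$ with $y-\theta_k$. There are three contributions.

- If $q\ne0$, it is a positive multiple of $u-o_k$, and $\|u-o_k\|\ge W$. Its contribution is nonnegative, because $y-\theta_k$ is within $1+W/2$ of $u-o_k$.
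- The gradient $\nabla_yZ$ is a nonnegative multiple of $y-\theta_k$.
- By Lemma 3, the cone contributes at least $\|y-\theta_k\|/20$ if $\|y-\theta_k\|\ge3$.

Since $1/20>1/25$, we must have $\|y-\theta_k\|<3$. Then $\gamma_k=1$. Also $\Gamma(z_{k-1})=1$, so $s_k\ge z_k+4>2$. This contradicts the fact that $k$ is off. ∎

We now fix an algorithm that makes $T$ calls, and regard its output as query $T+1$.

Let $\tilde F^{[k]}$ be obtained from (4) by setting $z_i=0$ and deleting the term containing $\psi(s_i)$, for all $i>k$. The closed set
$$Q_i=\{(\tau,y)\in\Omega_i:\|y-\theta_i\|\le7A\}$$
contains the support of $\gamma_i$.

The *ideal run* keeps a counter, starting from $k_0=0$. At query $n$, it sets $k_n=k_{n-1}+1$ if $k_{n-1}<N$ and the query lies in $Q_{k_{n-1}+1}$. Otherwise it sets $k_n=k_{n-1}$. It answers using $\tilde F^{[k_n]}$. We call query $n$ *lucky* if $|z_i|\ge1$ for some $i>k_{n-1}$.

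**Lemma 6.** *If the ideal run has no lucky query, it coincides with the real run. If $d\ge N+32(T+1)NR^2$, a lucky query occurs with probability at most $1/8$.*

*Proof.* Suppose query $n$ is not lucky, and put $k=k_n$. Near the query, $|z_i|<1$ for all $i>k$, so $\Gamma(z_i)=\bar H(-z_i-1)=0$.

If $k<N$, the query is outside $Q_{k+1}$. Indeed, either the counter did not move, or the query lies in the disjoint set $Q_k$. Hence $s_i=z_i<1$ for all $i>k$, and $\tilde F=\tilde F^{[k]}$ near the query. Induction on $n$ proves the first claim.

For the second claim, condition on $e_1,\dots,e_k$, the targets, the samples and the algorithm's randomness. These determine whether $k_{n-1}=k$. If so, they also determine query $n$. For $i>k$, the vector $e_i$ is still uniform on the unit sphere of a subspace of dimension $d-k$. Since $\|\rho_R\|\le2R$, Markov's inequality gives $|z_i|\ge1$ with probability at most $4R^2/(d-N)$. A union bound over $i$ and $n$ completes the proof. ∎

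**Lemma 7.** *Let $m\ge2$. Put $\Lambda=(J+1)^3$ if $m=2$, and $\Lambda=1$ otherwise. Let $n_*=\lfloor cW^2/\Lambda\rfloor$ for a sufficiently small $c$. Let $E_i$ be the event that, during the $T$ calls of the ideal run, the counter moves to $i$ at one of the first $n_*$ queries in $\Omega_i$. Then $\mathbb P(E_i)\le1/8$.*

*Proof.* Condition on the directions, the algorithm's randomness, and all targets and signs with first index different from $i$. Consider the *capped run*, in which the counter may not exceed $i-1$. It makes the same queries as the ideal run, up to and including the query that moves the counter to $i$. It depends on $\theta_i$ only through the signs $\xi_{ijg}$ of the samples.

A query outside $\Omega_i$ involves none of these signs. A query in $\Omega_i$ at a dual point $y$ involves only the signs of its sample with $\|y-g\|\le7\cdot2^j$. Reveal those signs, and stop after $n_*$ queries in $\Omega_i$ or after $T$ calls.

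Let $\mathbb P_\theta$ be the law of the revealed sequence when $\theta_i=\theta$. Let $\mathbb P_0$ be its law when all these signs are fair. Let $V_\theta$ be the event that one of these queries in $\Omega_i$ has $\|y-\theta\|\le7A$. Then $E_i$ implies $V_{\theta_i}$.

The law $\mathbb P_0$ does not depend on $\theta$. Averaging over $\theta$, which is uniform in a ball of radius $W/2$, gives
$$\mathbb E_\theta\,\mathbb P_0(V_\theta)\le n_*(14A/W)^m.$$

A query reveals at most one biased sign at level $j$, and does so only if $\|y-\theta\|\le8\cdot2^j$. A sign revealed for the first time is independent of the past under both laws. If it is biased, it contributes $-\frac12\log(1-\beta_j^2)\le\beta_j^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)$. Fair signs and previously revealed signs contribute nothing. By the chain rule and $\beta_j\le1/(\omega_j2^j)$,
$$\mathbb E_\theta\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le n_*\sum_{j=0}^J\Big(\frac{16\cdot2^j}W\Big)^m\beta_j^2\le\frac{Cn_*}{W^2}\sum_{j=0}^J\frac{(2^j/W)^{m-2}}{\omega_j^2}\le\frac{Cn_*\Lambda}{W^2}.$$
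Pinsker's and Jensen's inequalities now give
$$\mathbb P(E_i)\le n_*(14A/W)^m+\sqrt{Cn_*\Lambda/W^2}.$$
Since $m\ge2$, this is at most $1/8$ for small $c$. ∎

### B.2 Proof of Theorem 1

Set $\delta=200K\epsilon/\mu$ and $D=1/\delta$, and define
$$F(x,y;\xi)=\frac{\mu\delta^2}K\,\tilde F(x/\delta,y/\delta;\xi),\qquad N=\lfloor c_1D^2/W\rfloor.$$
By Lemma 4, every sample is $\mu$-strongly concave and $\kappa_0\mu$-smooth, with $\kappa_0$ depending only on $m$. Its gradient is bounded by a constant. The gap is at most $C(c_1+\delta)$, which is at most $\Delta$ for small $c_1$ and $\epsilon$. By Lemma 5, $\|\nabla f\|>4\epsilon$ whenever $z_N\le1$.

Choose $d$ as in Lemma 6; it is polynomial in $1/\epsilon$ for the budgets considered below. Suppose that $\mathbb P(k_T=N)\le1/4$. With probability at least $5/8$, we then have $k_T<N$ and no lucky query, so the real output has $|z_N|<1$. Its expected gradient norm exceeds $2\epsilon$. By averaging, this holds for some fixed targets and directions, and the output is not $\epsilon$-stationary on that instance.

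It remains to choose $W$, verify the noise bounds and bound $\mathbb P(k_T=N)$.

**The term $\epsilon^{-2}$.** Take $W=W_0$ and replace each $h_i$ by $\bar h_i$. This instance is noiseless, and Lemmas 4–6 still apply for every $m\ge1$. Since $k_T\le T$, any budget $T<N=\Theta(\epsilon^{-2})$ fails.

**The term $\bar\sigma\epsilon^{-3}$.** Let $m\ge2$, and let $c_2\le1/10$ be a small constant. If $c_2\bar\sigma<W_0\delta$, then $\bar\sigma\le C\epsilon$ and the previous bound suffices. Otherwise, choose a power of two $W\ge W_0$ with
$$c_2\bar\sigma/2<W\delta\le c_2\bar\sigma.$$
The dual noise is at most $CW\delta\le\sigma_y$. For the primal noise, recall that $M\ge c(W\delta)^{-m}$.

*Case 1: $\sigma_x^{1/(m+1)}\ge\epsilon^{1/(m-1)}$.* Here $\bar\sigma^{m+1}\le\sigma_x$. The primal noise is at most
$$CW\delta/M\le C(W\delta)^{m+1}\le Cc_2^{m+1}\sigma_x\le\sigma_x.$$

*Case 2: $\sigma_x^{1/(m+1)}<\epsilon^{1/(m-1)}$.* Here $\bar\sigma^{m-1}\le\epsilon$, so
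$$N/M\le C(W\delta)^{m-1}/\delta\le Cc_2^{m-1}\le1.$$
We use the single-sweep version, which has no primal noise.

In either case, suppose that $1\le T\le Nn_*/2$. The sets $\Omega_i$ are disjoint, so at most $N/2$ of them receive more than $n_*$ calls. If $k_T=N$, at least $N/2$ of the events $E_i$ therefore occur. By Lemma 7 and Markov's inequality, $\mathbb P(k_T=N)\le1/4$.

Budgets below $N$ also fail, since $k_T\le T$. The number of calls must thus be at least
$$\max\{N,Nn_*/2\}\ge\frac{cNW^2}{\Lambda}\ge\frac{cD^2W}{\Lambda}\ge\frac{c\,\bar\sigma}{\Lambda\,\epsilon^3}.$$
Since $J\le C\log(1/\epsilon)$, the theorem follows. ∎

## C Analysis of Theorem 2

### C.1 Intermediate Lemmas of Theorem 2

Write $\mathcal E=F-f$, and let $\|\cdot\|_{L^2}$ denote the root mean square over $\xi$. By Assumption 1, $\nabla\mathcal E$ is $L$-Lipschitz in $L^2$ and $f$ is $L$-smooth.

**Lemma 8.** *For all $x,x'$, all $y\in\mathcal Y$ and all $0<r\le1$,*
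$$\|\nabla_y\mathcal E(x,y)-\nabla_y\mathcal E(x',y)\|_{L^2}\le\sqrt m\,\Big(\frac{2\sigma_x\|x-x'\|}r+Lr\Big).$$

*Proof.* Put $g(y)=\mathcal E(x,y)-\mathcal E(x',y)$. Integrating $\nabla_x\mathcal E$ along a segment gives $\|g(y)\|_{L^2}\le\sigma_x\|x-x'\|$ for every $y$. Also, $\nabla g$ is $2L$-Lipschitz in $L^2$.

For each coordinate, choose the sign of its unit vector $e$ so that $y+re\in\mathcal Y$. Then
$$r\langle\nabla g(y),e\rangle=g(y+re)-g(y)-\int_0^r\langle\nabla g(y+se)-\nabla g(y),e\rangle\,ds.$$
The right side has $L^2$ norm at most $2\sigma_x\|x-x'\|+Lr^2$. Divide by $r$ and sum the squares over the coordinates. ∎

**Lemma 9.** *Every level-$j$ term in (5) has a one-sample unbiased estimator with variance at most $Cr_j^2$.*

*Proof.* For a difference with $j<j_*$, the two anchors are within distance $r_{j+1}$, so Assumption 1 applies. For the two final terms, use $\sigma_x\le\bar\sigma\le r_{j_*}$ and $\sigma_y\le r_I$.

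Now let $j_*\le j<I$, so that $r_j<1$. The dual parts of $a_j$ and $a_{j+1}$ differ by at most $r_{j+1}$, which contributes at most $Lr_{j+1}$ to the standard deviation. By the choice of $\ell_{j+1}$, their primal parts $x,x'$ satisfy $\sigma_x\|x-x'\|\le r_{j+1}^2$. Lemma 8 with $r=r_j$ bounds this second contribution by $Cr_j$. ∎

**Lemma 10.** *Suppose the first $T'\le T$ updates in step 3 of Algorithm 1 use estimates $v_t,w_t$ that each have error at most $\epsilon$. Then*
$$\sum_{t\le T'}\Big(\|\nabla f(x_t,y_t)\|^2+\|x_{t+1}-x_t\|^2+\|y_{t+1}-y_t\|^2\Big)\le C.$$

*Proof.* Put $\eta=1/(4\kappa^2L)$ and $d_t=\|y_t-y^*(x_t)\|$. The map $y\mapsto y+\nabla_yf(x,y)/L$ is $(1-1/\kappa)$-Lipschitz and fixes $y^*(x)$. By Lemma 2,
$$d_{t+1}\le(1-1/\kappa)d_t+\epsilon/L+\kappa\eta\|v_t\|.$$
Let $U^2=\sum_{t\le T'}d_t^2$ and $V^2=\sum_{t\le T'}\|v_t\|^2$. Since $d_1\le\sqrt m$ and $T\epsilon^2\le2$, the triangle inequality in $\ell^2$ gives $U\le C+\kappa^2\eta V$.

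Lemma 2 also gives
$$\Phi(x_{t+1})\le\Phi(x_t)-\tfrac34\eta\|v_t\|^2+\eta\|v_t\|(\epsilon+Ld_t).$$
Summing and applying Cauchy–Schwarz,
$$\tfrac34V^2\le\Delta/\eta+V(\sqrt2+LU)\le C+CV+\tfrac14V^2.$$
Hence $U,V\le C$. The claim follows from the bounds $\|\nabla_xf(x_t,y_t)\|\le\|v_t\|+\epsilon$, $\|\nabla_yf(x_t,y_t)\|\le Ld_t$ and $\|y_{t+1}-y_t\|\le d_t+\epsilon/L$. ∎

### C.2 Proof of Theorem 2

**Accuracy.** By Lemma 10 and Cauchy–Schwarz, any initial sequence of accurate updates needs at most $1+T+\sqrt{CT}/\epsilon$ path points. Let $\bar n=\Theta(\epsilon^{-2})$ be an integer exceeding this number.

At most $2\bar n(I+1)$ terms are ever estimated, each from fresh samples drawn after its anchors are fixed. By a union bound, all estimates are accurate with probability at least $1-\epsilon^2$. On this event, (5) shows that every $v_t$ and $w_t$ has error at most $\epsilon$, however often stored terms are reused. By induction the path limit is never exceeded, and Lemma 10 bounds the average gradient norm by $C\epsilon$.

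On the complementary event, every iterate is within $\bar n\epsilon\le C/\epsilon$ of the start. Lemma 2 gives $\|\nabla\Phi(0)\|^2\le4\kappa L\Delta$, so $\|\nabla f(0,0)\|\le C$. Thus all gradients at the iterates are at most $C/\epsilon$, and this event adds at most $C\epsilon$ to the expectation.

**Cost.** We have $r_I\le2$ and $I\le C\log(1/\epsilon)$. By Lemmas 1 and 9, a label at level $j$ costs at most $C(r_j/\epsilon)^2\log^3(1/\epsilon)$ calls. Put $r_*=r_{j_*}\le2\max\{\epsilon,\bar\sigma\}$. We omit the logarithmic factor in the next two bounds.

*Case 1: $j\le j_*$.* There are at most $1+\bar n2^{-j}$ labels. Their total cost is at most $C(\epsilon^{-2}+r_*\epsilon^{-3})$.

*Case 2: $j>j_*$.* There are at most $Cr_j^{-m}(1+\bar n\sigma_x\epsilon/r_j^2)$ labels. Their total cost is at most
$$C\big(r_j^{2-m}\epsilon^{-2}+\sigma_xr_j^{-m}\epsilon^{-3}\big).$$
Such levels exist only if $\sigma_y>r_*\ge\bar\sigma$. By (2), we then have $\sigma_x\le r_*^{m+1}$, so the second term is at most $Cr_*\epsilon^{-3}$. For $m\ge2$ we also have $\epsilon\le r_*^{m-1}$, which gives the same bound on the first term. For $m=1$, the first term is at most $C\epsilon^{-2}$.

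Summing over the $I+1$ levels gives at most $C(\epsilon^{-2}+\bar\sigma\epsilon^{-3})\log^4(1/\epsilon)$ calls. ∎
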